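\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cB}{\mathcal B}

\title{Quasi-copulas as joint distributions of noncommuting matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62H05; Secondary 15A42, 15B35, 05B35, 46L53.}
\keywords{quasi-copula, mass distribution, alternating sign matrix, principal angles, flags, undecidability}

\begin{document}

\begin{abstract}
Quasi-copulas can assign negative mass to a box, and are therefore usually said to lack a statistical interpretation. We give one by extending the empirical distribution function to noncommuting Hermitian matrices. The extension has a tolerance parameter, which plays no role for commuting matrices. For every positive tolerance, the bivariate limits with uniform margins are exactly the bivariate quasi-copulas. This follows from a realization of every alternating sign matrix by the singular values of the corners of an orthogonal matrix. For tolerance zero, the trivariate limits are exactly the supermodular quasi-copulas, while from dimension four on the class of limits is undecidable. In every dimension, the suprema of these limits are exactly the quasi-copulas.
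\end{abstract}

\maketitle

\section{Introduction}

By Sklar's theorem \cite{Skl}, copulas describe how a joint distribution is assembled from its margins. They are also the limits, with uniform margins, of empirical distribution functions of finite samples. Quasi-copulas, introduced in 1993 by Alsina, Nelsen and Schweizer \cite{ANS}, appear whenever one takes pointwise bounds of a set of copulas. They have had no comparable description, because the volume they assign to a box can be negative.

The size of this negative mass is by now understood. In 2002 Nelsen et al.\ \cite{NQRU} found the bivariate extreme value $-1/3$, and in 2007 De Baets et al.\ \cite{BMU} treated dimension three. The general case became Open Problem 5 of the survey \cite{Guide} and was solved in 2025 by Omladi\v c, Vuk and Zalar \cite{OVZ}. Their paper points to the missing statistical interpretation, and closes by asking about the role of the $k$-increasing classes of \cite{AMB}, which lie between quasi-copulas and copulas. The known representations of quasi-copulas combine many distributions, through lattice operations \cite{NU,OS} or linear combinations \cite{DKS}. They leave open whether a quasi-copula is the distribution function of anything, and what its negative mass measures.

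We show that negative mass arises from noncommutativity. A sample of $n$ points in $\RR^d$ is a $d$-tuple of diagonal $n\times n$ matrices. Its empirical distribution function at $x$ is the proportion of observations that exceed none of the levels $x_1,\ldots,x_d$. The number of exceedances makes sense, as a matrix, for arbitrary Hermitian matrices, and we count its small eigenvalues. In dimension two this produces all quasi-copulas and nothing else. In higher dimensions we obtain a complete answer for the zero eigenvalue when $d=3$, and show that no algorithmic answer exists when $d\geq4$.

The ingredients of the model are classical. Intersection of subspaces as a conjunction of events goes back to Birkhoff and von Neumann \cite{BvN}. Vourdas \cite{Vou} relates it to nonadditive probabilities, and for free random variables it gives the lower Fr\'echet--Hoeffding bound \cite{BV}. Counting the directions that two subspaces nearly share is familiar from Landau and Pollak \cite{LP}. The closest realization results concern the intersection tables of $d$ complete flags, studied by Eriksson and Linusson \cite{EL}. Their permutation arrays are always realizable for $d\le3$, and Billey and Vakil \cite[Section 4]{BiV} gave a counterexample for $d=4$. For two flags, these tables give only permutation matrices.

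Section \ref{sec:main} contains the definitions and the main results (Theorems \ref{thm:two}, \ref{thm:three} and \ref{thm:four}). In Section \ref{sec:volumes} we compare the extreme volumes in our model with those of \cite{OVZ}. Section \ref{sec:prep} reduces the proofs to finite grids. In Section \ref{sec:tech} we prove an inverse interlacing result (Proposition \ref{prop:tech}), from which Theorem \ref{thm:two} follows in Section \ref{sec:two}. The other two theorems are proved in Sections \ref{sec:three} and \ref{sec:four}.

\section{Statements of the main theorems}\label{sec:main}

Let $d\geq2$ and write $[n]=\{1,\ldots,n\}$. A function $Q:[0,1]^d\to[0,1]$ is a \emph{$d$-quasi-copula} if:
\begin{enumerate}
\item it is \emph{grounded}, i.e., it vanishes when some argument is $0$, and it has \emph{uniform margins}, i.e., $Q(1,\ldots,1,u,1,\ldots,1)=u$;
\item it is nondecreasing in each variable;
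\item it is $1$-Lipschitz in each variable.
\end{enumerate}
We denote the set of these functions by $\cQ_d$. Its least element is $W_d(x)=\max\{0,\sum_i x_i-d+1\}$. The \emph{volume} $V_Q(\cB)$ of a box $\cB$ is the $d$-fold mixed difference of $Q$ over $\cB$. We call $Q$ \emph{$k$-increasing} if all its mixed differences in $k$ distinct variables are nonnegative, and write $\cQ_{d,k}$ for this class. Thus $\cQ_{d,2}$ consists of the \emph{supermodular} quasi-copulas and $\cQ_{d,d}$ of the copulas.

Let $X=(X_1,\ldots,X_d)$ be Hermitian $n\times n$ matrices. Let $V_i(t)$ be the span of the eigenvectors of $X_i$ with eigenvalue at most $t$, let $P_i(t)$ be the orthogonal projection onto it, and put $F_i(t)=\dim V_i(t)/n$. The \emph{number of exceedances} at $x\in\RR^d$ is the matrix
\[
N_X(x)=\sum_{i=1}^d\big(I-P_i(x_i)\big).
\]
For $\theta\in[0,1)$, the \emph{joint distribution function of $X$ with tolerance $\theta$} is
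\[
H_X^\theta(x)=\frac1n\,\#\{\text{eigenvalues of }N_X(x)\text{ in }[0,\theta]\},
\]
with multiplicities counted. If the $X_i$ commute, then $N_X(x)$ has integer eigenvalues, and $H_X^\theta$ is the usual empirical distribution function of the joint eigenvalues for every $\theta$. In general,
\[
H_X^0(x)=\frac1n\dim\big(V_1(x_1)\cap\cdots\cap V_d(x_d)\big).
\]

Let $\cN_d^\theta$ be the set of functions on $[0,1]^d$ with uniform margins that are uniform limits of functions $H_X^\theta$, where the $X_i$ have spectra in $(0,1]$. Commuting tuples give precisely the copulas. For general tuples, Sklar's theorem takes the following form.

\begin{proposition}\label{prop:sklar}
We have $\cN_d^\theta\subseteq\cQ_d$. For every $X$ there is $Q\in\cN_d^\theta$ such that
\[
H_X^\theta(x)=Q\big(F_1(x_1),\ldots,F_d(x_d)\big)\qquad\text{for all }x\in\RR^d.
\]
\end{proposition}

Our first main result is the converse in dimension two. It holds exactly at every finite size. An \emph{alternating sign matrix} is a square matrix with entries $0,\pm1$ whose nonzero entries alternate in sign and sum to $1$ in each row and column. Its corner sums
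\[
r(i,j)=\sum_{a\le i,\ b\le j}A_{ab},\qquad 0\le i,j\le n,
\]
are characterized by $r(0,j)=r(i,0)=0$, $r(n,j)=j$, $r(i,n)=i$, and increments in $\{0,1\}$ in each variable. These arrays are the irreducible discrete quasi-copulas \cite{AST}.

\begin{theorem}\label{thm:two}
The following statements hold.
\begin{enumerate}
\item Let $c\in(0,1)$ and let $r$ be the corner sums of an $n\times n$ alternating sign matrix. There is a real orthogonal $n\times n$ matrix whose upper left $i\times j$ submatrix has exactly $r(i,j)$ singular values greater than $c$, and none equal to $c$, for all $i,j\in[n]$.
\item For every $\theta\in(0,1)$ we have
\[
\cN_2^\theta=\cQ_2.
\]
More precisely, for every $Q\in\cQ_2$ and every $n$ there is a pair $X$ of real symmetric $n\times n$ matrices with $|H_X^\theta-Q|\le 3/n$ on $[0,1]^2$.
\end{enumerate}
\end{theorem}

\begin{example}
Let $c=\theta=\frac12$ and
\[
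U=\frac13\begin{pmatrix}1&2&2\\2&1&-2\\2&-2&1\end{pmatrix},\qquad
X_2=\operatorname{diag}\big(\tfrac13,\tfrac23,1\big),\qquad X_1=U^TX_2U.
\]
The singular values of the corners of $U$ are $\frac13$ in size $1\times1$, $\frac{\sqrt5}3$ in sizes $1\times2$ and $2\times1$, and $1,\frac13$ in size $2\times2$. So $r(1,1)=0$ and $r(1,2)=r(2,1)=r(2,2)=1$. As explained in Section \ref{sec:two}, $H_X^\theta(i/3,j/3)=r(i,j)/3$. The box $[\frac13,\frac23]^2$ therefore has the extreme volume $-\frac13$.
\end{example}

The next two theorems concern tolerance zero.

\begin{theorem}\label{thm:three}
The following statements hold.
\begin{enumerate}
\item $\cN_d^0\subseteq\cQ_{d,2}$. In particular, $\cN_2^0$ is the set of bivariate copulas.
\item If $d\geq3$, then $\cQ_{d,d-1}\subseteq\cN_d^0$. In particular, $\cN_3^0$ is the set of supermodular trivariate quasi-copulas.
\item A function on $[0,1]^d$ is a quasi-copula if and only if it is the pointwise supremum of a nonempty subset of $\cN_d^0$.
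\end{enumerate}
\end{theorem}

\begin{example}\label{ex:lines}
Let $X_1,X_2,X_3$ be $2\times2$ matrices with eigenvalues $\frac12$ and $1$, such that the lines $V_i(\frac12)$ are distinct. Then $H_X^0$ agrees with $W_3$ on $\{0,\frac12,1\}^3$. Three cells have mass $\frac12$, and the cell $[\frac12,1]^3$ has mass $-\frac12$. The positive masses correspond to three spanning vectors of the lines, and the negative mass to the linear relation among them.
\end{example}

A matroid with rank function $\rho$ is \emph{almost multilinear} over $\CC$ if for every $\varepsilon>0$ there are an integer $\kappa\geq1$ and subspaces $Z_e$ of a finite-dimensional complex space such that
\begin{equation}\label{eq:aml}
\Big|\frac1\kappa\dim\sum_{e\in Y}Z_e-\rho(Y)\Big|<\varepsilon
\end{equation}
for all subsets $Y$ of the ground set. K\"uhne and Yashfe proved that almost multilinearity is undecidable, by a reduction from the word problem of a sofic group \cite[Theorem 1.4 and Section 9]{KY}. We use their reduction with the field $\CC$.

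\begin{theorem}\label{thm:four}
Let $d\geq4$. From a matroid one can compute a supermodular $d$-quasi-copula, given as the multilinear interpolant of rational values on a rational grid, that belongs to $\cN_d^0$ if and only if the matroid is almost multilinear over $\CC$. Consequently $\cN_d^0\neq\cQ_{d,2}$, and membership of such quasi-copulas in $\cN_d^0$ is undecidable.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item The ranks of the corners of an invertible matrix are the corner sums of a permutation matrix. By interlacing, the numbers of singular values above $c$ in the corners of an orthogonal matrix are the corner sums of an alternating sign matrix. Theorem \ref{thm:two}(1) says that interlacing is the only restriction.
\item For $d=2$, Theorem \ref{thm:three}(3) is due to Nelsen and \'Ubeda-Flores \cite{NU}. For $d\geq3$ it fails with copulas in place of $\cN_d^0$, since no copula lies below $W_d$. Arias-Garc\'ia and De Baets \cite{AB} proved it with the class $\cQ_{d,2}$, which is strictly larger than $\cN_d^0$ when $d\geq4$.
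\end{enumerate}
\end{remark}

\section{Numerical aspects: extreme volumes}\label{sec:volumes}

In this section we show how much mass the model can place on one box. We use Theorem \ref{thm:three} and Proposition \ref{prop:grid}, whose proofs do not depend on this section.

\begin{proposition}\label{prop:vol}
The following statements hold.
\begin{enumerate}
\item The extreme values of $V_Q(\cB)$ over all $Q\in\cN_d^0$ and all boxes $\cB$ are the least and the greatest of
\[
v_l=\frac{(-1)^{l-1}}{d-1}\binom{d-1}{l},\qquad l\in[d].
\]
\item If $0<\theta<1$ and $4\le k\le d$, there is $Q\in\cN_d^\theta$ with
\[
V_Q\big([\tfrac12,1]^d\big)=\frac12\Big(1-(-1)^k\binom{d-1}{k-1}\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $b$ be the top vertex of $\cB$. Let $a_j$ be the average of $Q(b)-Q(x)$ over the vertices $x$ with exactly $j$ lower endpoints. Then $a_0=0$ and $a_d\le1$, and the sequence is nondecreasing and, by supermodularity, concave. Hence $a_j=\sum_l\lambda_l\min\{j/l,1\}$ with $\lambda_l\geq0$ and $\sum_l\lambda_l\le1$. Since
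\[
-\sum_{j=0}^d(-1)^j\binom dj\min\{j,l\}=\sum_{i=0}^{l-1}(-1)^i\binom{d-1}{i}=l\,v_l,
\]
we get $V_Q(\cB)=\sum_l\lambda_lv_l$. As $v_d=0$, this is a convex combination of the $v_l$. The value $v_l$ is attained by $W_d$ on $[1-1/l,1]^d$, and $W_d\in\cN_d^0$ by Theorem \ref{thm:three}(3).

(2) Take pairwise anticommuting Hermitian involutions $\gamma_0,\ldots,\gamma_d$. For $p\in[0,1]$ let $V_i(\frac12)$ be the kernel of the projection $\frac12(I+\sqrt p\,\gamma_0+\sqrt{1-p}\,\gamma_i)$. A sum of $j\geq1$ of these projections has the two eigenvalues
\[
\lambda_j^\pm(p)=\tfrac12\Big(j\pm\sqrt{pj^2+(1-p)j}\Big),
\]
with equal multiplicities. We have $\lambda_j^+\geq1$. For $p<1$, the strict triangle inequality shows that $\lambda_j^-$ is strictly increasing in $j$. As $p$ runs from $0$ to $1$, $\lambda_k^-$ decreases strictly from $(k-\sqrt k)/2\geq1$ to $0$. For $p$ slightly below the solution of $\lambda_k^-(p)=\theta$, we therefore have $\lambda_{k-1}^-<\theta<\lambda_k^-$. At a vertex of $[\frac12,1]^d$ with $j$ lower endpoints, $H_X^\theta$ then equals $1$ if $j=0$, $\frac12$ if $0<j<k$, and $0$ if $j\geq k$. Proposition \ref{prop:grid}(2) and summation finish the proof.
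\end{proof}

The bound in (1) uses only supermodularity. It is the case $k=2$ of the volume problem for $k$-increasing quasi-copulas proposed in \cite{OVZ}, and we claim no novelty for it.

The extreme volumes thus have order $2^d/d^{3/2}$ for tolerance zero. By the formulas of \cite{OVZ}, those of all quasi-copulas have order $2^d/d^{1/2}$. Every positive tolerance already reaches this larger order, and for $d=7$ and $d=11$ it reaches the exact minimum:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|l|c|c|c|c|c|c|}\hline
d&7&8&9&10&11&12\\\hline\hline
\text{minimum in }\cN_d^0&-5/2&-5&-35/4&-14&-21&-42\\\hline
\text{attained in }\cN_d^\theta,\ \theta>0&-19/2&-17&-55/2&-125/2&-251/2&-461/2\\\hline
\text{minimum in }\cQ_d&-19/2&-55/3&-37&-209/3&-251/2&-791/3\\\hline
\end{array}
\]

\section{Towards the proofs of the main theorems}\label{sec:prep}

\subsection{Notation and preliminaries}
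If $F_i(x_i)=0$ for some $i$, then $N_X(x)\geq I$ and $H_X^\theta(x)=0$. If $F_j(x_j)=1$ for all $j\neq i$, then $H_X^\theta(x)=F_i(x_i)$. Let $x'$ be obtained from $x$ by increasing its $i$-th coordinate. Then $N_X(x)-N_X(x')$ is a projection of rank $n(F_i(x_i')-F_i(x_i))$, and eigenvalue interlacing gives
\begin{equation}\label{eq:lip}
0\le H_X^\theta(x')-H_X^\theta(x)\le F_i(x_i')-F_i(x_i).
\end{equation}
Passing to limits with uniform margins proves $\cN_d^\theta\subseteq\cQ_d$.

A \emph{grid} is a product $G=G_1\times\cdots\times G_d$ of finite sets with $\{0,1\}\subseteq G_i\subseteq[0,1]$. Fix $\theta$. We call $q:G\to\RR$ \emph{representable} if it is a limit of restrictions $H_X^\theta|_G$, with all spectra in $(0,1]$. Such a restriction depends only on the chains $(V_i(t))_{t\in G_i}$. Any increasing chains from the zero subspace to the whole space can occur.

The function $H_{X\oplus Y}^\theta$ is the average of $H_X^\theta$ and $H_Y^\theta$ weighted by the matrix sizes. Hence the representable arrays on $G$ form a closed convex set.

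\subsection{Reduction to grids}

\begin{proposition}\label{prop:grid}
The following statements hold.
\begin{enumerate}
\item Every restriction of a member of $\cN_d^\theta$ to a grid is representable. Conversely, a quasi-copula belongs to $\cN_d^\theta$ if it has representable restrictions to grids of arbitrarily small mesh.
\item The multilinear interpolant of a representable array with uniform margins belongs to $\cN_d^\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The first assertion is immediate. If $|H_X^\theta-Q|\le\varepsilon$ on a grid of mesh $h$, then $|H_X^\theta-Q|\le\varepsilon+dh$ on $[0,1]^d$, because $H_X^\theta$ is monotone and $Q$ is Lipschitz.

(2) Let $q$ be the array. For $\omega\in(0,1)^d$ define $\pi_\omega:[0,1]^d\to G$ as follows. If $x_i$ lies between consecutive points $g<g'$ of $G_i$, round it up when $x_i>g+\omega_i(g'-g)$, and down otherwise. This rounding is nondecreasing and fixes $G_i$, so $q\circ\pi_\omega$ is representable on every grid. By convexity, so is its average over $\omega$, which is the interpolant. The interpolant is grounded and has uniform margins, so it is a quasi-copula by \eqref{eq:lip}. Now apply (1).
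\end{proof}

To complete the proof of Proposition \ref{prop:sklar}, let $G_i$ be the range of $F_i$ and index the subspace $V_i(t)$ by $F_i(t)$. This gives a representable array with uniform margins, and its interpolant is the required $Q$.

\section{Basic technical result}\label{sec:tech}

Fix $c\in(0,1)$. Let $V\subseteq\RR^n$ have dimension $m$. Choose an $n\times m$ matrix $B$ whose columns form a basis of $V$, and denote its rows by $b_1^T,\ldots,b_n^T$. For $j=0,\ldots,n$ put
\[
\Phi(j)=\sum_{l\le j}b_lb_l^T-c^2B^TB.
\]
This is the matrix of the form $v_1^2+\cdots+v_j^2-c^2\|v\|^2$ on $V$. Let $J\subseteq[n]$ have $m$ elements. We say that $V$ has \emph{type $J$} if every $\Phi(j)$ is invertible and has exactly $|J\cap[j]|$ positive eigenvalues. This is an open condition on $V$.

The next result plays the role of the Fan--Pall converse to Cauchy's interlacing theorem \cite{FP}. In their setting a linear pencil is diagonalized and the hyperplane is written down explicitly. The matrices $\Phi(j)$ cannot in general be diagonalized together, so we use a topological argument.

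\begin{proposition}\label{prop:tech}
Let $m\geq2$ and let $V$ have type $J=\{j_1<\cdots<j_m\}$. Let $J'=\{i_1<\cdots<i_{m-1}\}$ satisfy $j_k\le i_k\le j_{k+1}$ for all $k$. Then arbitrarily close to $V$ there is a subspace of type $J$ that contains a hyperplane of type $J'$.
\end{proposition}

\begin{proof}
For $k\in[m-1]$ and $\nu\in\RR^m$ put
\[
A_k=\Phi(i_k-1),\qquad f_k(\nu)=b_{i_k}^TA_k^{-1}\nu,\qquad q_k(\nu)=\nu^TA_k^{-1}\nu.
\]

\noindent\textbf{Claim 1.} After an arbitrarily small change of $B$, the forms $f_1,\ldots,f_{m-1}$ are linearly independent, and no $q_k$ vanishes on the line where they all vanish.

\smallskip\noindent\textit{Proof of Claim 1.}
Let $\nu_0$ be the vector of signed maximal minors of the $(m-1)\times m$ matrix with rows $f_k$. It suffices to arrange $\prod_kq_k(\nu_0)\neq0$. This product is a rational function of $B$, so we need only one matrix $B$, of any type, at which it is defined and nonzero. Take the columns $e_{i_1},\ldots,e_{i_{m-1}},e_p$ with $p\notin J'$. Then every $A_k$ is diagonal and invertible, $f_k$ is a nonzero multiple of the $k$-th coordinate, and $\nu_0$ is a nonzero multiple of the last basis vector. Hence $q_k(\nu_0)\neq0$.\hfill$\blacksquare$

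\smallskip
We make this change, keeping the type $J$. Extend $\Phi$ to a continuous nondecreasing path by
\[
\Phi(t)=\Phi(j-1)+(t-j+1)\,b_jb_j^T,\qquad j-1\le t\le j.
\]
On $[j-1,j]$ the determinant of $\Phi$ is affine and nonzero at the endpoints, and it changes sign exactly when $j\in J$. So $\Phi(t)$ is singular at exactly $m$ points $t_k\in(j_k-1,j_k)$, and each is a simple zero of the determinant. The kernel of $\Phi(t_k)$ is spanned by one vector $x_k$. We have $b_{j_k}^Tx_k\neq0$, because $\Phi(j_k)$ is invertible.

\smallskip\noindent\textbf{Claim 2.} The vectors $x_1,\ldots,x_m$ form a basis of $\RR^m$.

\smallskip\noindent\textit{Proof of Claim 2.}
We show by induction that $S_k=\operatorname{span}(x_1,\ldots,x_k)$ has dimension $k$, and that $\Phi(t)$ is positive definite on $S_k$ for $t>t_k$. The matrix $\Phi(t_k)$ is positive definite on $S_{k-1}$ and annihilates $x_k$. Therefore $x_k\notin S_{k-1}$, and $\Phi(t_k)$ is positive semidefinite on $S_k$ with null space $\RR x_k$. For $t>t_k$, the difference $\Phi(t)-\Phi(t_k)$ is positive semidefinite and positive on $x_k$.\hfill$\blacksquare$

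\smallskip\noindent\textbf{Claim 3.} For any $s_k\in(t_k,t_{k+1})$, $k\in[m-1]$, there is $\nu\neq0$ such that
\begin{equation}\label{eq:iso}
\nu^T\Phi(s_k)^{-1}\nu=0\qquad\text{for all }k\in[m-1].
\end{equation}

\noindent\textit{Proof of Claim 3.}
Put $s_0=0$, $s_m=n$ and $g_\nu(t)=\nu^T\Phi(t)^{-1}\nu$. By Claim 2,
\[
\Delta=\Big\{\nu:\ \nu^Tx_k\geq0\text{ for all }k,\ \sum_k\nu^Tx_k=1\Big\}
\]
is a simplex with barycentric coordinates $\nu^Tx_k$. Consider its closed subsets
\[
C_k=\{\nu\in\Delta:\ g_\nu(s_{k-1})\le0\le g_\nu(s_k)\},\qquad k\in[m].
\]
Since $\Phi$ is nondecreasing, $g_\nu$ is nonincreasing on every interval on which $\Phi$ is invertible. The adjugate of $\Phi(t_k)$ is a multiple of $x_kx_k^T$. So if $\nu^Tx_k=0$, the singularity of $g_\nu$ at $t_k$ is removable, and $g_\nu(s_{k-1})\geq g_\nu(s_k)$.

Let $\nu\in\Delta$. As $\Phi(0)$ is negative definite and $\Phi(n)$ is positive definite, there is $k$ with $g_\nu(s_{k-1})<0\le g_\nu(s_k)$. Then $\nu\in C_k$, and $\nu^Tx_k>0$ by the previous paragraph. Thus each face of $\Delta$ is covered by the sets $C_k$ belonging to its vertices. The Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM} states that closed sets with this property have a common point. Such a point satisfies \eqref{eq:iso}.\hfill$\blacksquare$

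\smallskip\noindent\textbf{Claim 4.} One can choose $s_k\in(i_k-1,i_k)\cap(t_k,t_{k+1})$ and a solution $\nu$ of \eqref{eq:iso} such that $b_{i_k}^T\Phi(s_k)^{-1}\nu\neq0$ for all $k$.

\smallskip\noindent\textit{Proof of Claim 4.}
These intersections are nonempty because $j_k\le i_k\le j_{k+1}$. Put $\sigma_k=s_k-i_k+1$ and $\alpha_k=b_{i_k}^TA_k^{-1}b_{i_k}$. Since $\Phi(s_k)$ is invertible, $1+\sigma_k\alpha_k\neq0$. The Sherman--Morrison formula gives
\[
\nu^T\Phi(s_k)^{-1}\nu=q_k(\nu)-\beta_kf_k(\nu)^2,\qquad
b_{i_k}^T\Phi(s_k)^{-1}\nu=\frac{f_k(\nu)}{1+\sigma_k\alpha_k},
\]
where $\beta_k=\sigma_k/(1+\sigma_k\alpha_k)$. As the $s_k$ vary, $\beta$ ranges over a nonempty open subset of $\RR^{m-1}$.

Call $\beta$ \emph{bad} if the equations $q_k=\beta_kf_k^2$ have a common solution $\nu\neq0$ for which $K=\{k:f_k(\nu)=0\}$ is nonempty. Fix $K$. The projective point $[\nu]$ lies in the subspace $\{f_k=0,\ k\in K\}$, which has dimension $m-1-|K|$. It also lies on the quadrics $q_k=0$, $k\in K$, and by Claim 1 these do not contain that subspace. So $[\nu]$ ranges over a semialgebraic set of dimension at most $m-2-|K|$. It determines $\beta_k=q_k(\nu)/f_k(\nu)^2$ for $k\notin K$, leaving only $|K|$ coordinates free. Hence the bad $\beta$ form a set of dimension at most $m-2$. Choose the $s_k$ so that $\beta$ is not bad, and apply Claim 3.\hfill$\blacksquare$

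\smallskip
Let $L=\nu^\perp\subseteq\RR^m$. We show that the hyperplane $BL$ of $V$ has type $J'$. The form $\Phi(s_k)$ has signature $(k,m-k)$. By \eqref{eq:iso}, the vector $y_k=\Phi(s_k)^{-1}\nu$ is isotropic for this form, and $L$ is its $\Phi(s_k)$-orthogonal complement. Therefore
\[
L=L_+\oplus L_-\oplus\RR y_k,\qquad\dim L_+=k-1,\quad\dim L_-=m-k-1,
\]
with $\Phi(s_k)$ positive definite on $L_+$ and negative definite on $L_-$. By Claim 4, $b_{i_k}^Ty_k\neq0$. So $\Phi(i_k)$ is positive definite on $L_+\oplus\RR y_k$, and $\Phi(i_k-1)$ is negative definite on $L_-\oplus\RR y_k$.

By monotonicity, the restriction of $\Phi(j)$ to $L$ has at least $k$ positive eigenvalues if $j\geq i_k$, and at least $m-k$ negative ones if $j<i_k$. If $|J'\cap[j]|=l$, it thus has at least $l$ positive and at least $m-1-l$ negative eigenvalues. Since $\dim L=m-1$, the type is $J'$.
\end{proof}

\section{Final step in the proof of Theorem \ref{thm:two}}\label{sec:two}

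We use the standard encoding of an alternating sign matrix by a monotone triangle \cite{MRR}. Put
\[
J_i=\{j\in[n]:\ r(i,j)-r(i,j-1)=1\},
\]
so that $|J_i|=i$ and $r(i,j)=|J_i\cap[j]|$. The inequalities $0\le r(m,j)-r(m-1,j)\le1$ say that $J_m$ and $J_{m-1}$ interlace as in Proposition \ref{prop:tech}.

The space $L_n=\RR^n$ has type $J_n=[n]$. Suppose that $L_m\subset\cdots\subset L_n$ have types $J_m,\ldots,J_n$, where $m\geq2$. The small change of $L_m$ in Proposition \ref{prop:tech} is induced by an orthogonal map close to the identity. Applying this map to the whole chain preserves all the types. We can then add a hyperplane $L_{m-1}\subset L_m$ of type $J_{m-1}$. By downward induction we obtain a complete flag with types $J_1,\ldots,J_n$.

Let $U$ be an orthogonal matrix whose first $i$ rows span $L_i$ for each $i$, and let $U_{ij}$ be its upper left $i\times j$ submatrix. In the basis of these rows, the form $v_1^2+\cdots+v_j^2-c^2\|v\|^2$ on $L_i$ has matrix $U_{ij}U_{ij}^T-c^2I$. This matrix is therefore invertible, with $r(i,j)$ positive eigenvalues. This proves (1).

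For (2), let $Q\in\cQ_2$ and $r(i,j)=\lfloor nQ(i/n,j/n)\rfloor$. This array has the required boundary values, and its increments lie in $\{0,1\}$. Take $U$ from (1) with $c=1-\theta$, and put
\[
X_2=\operatorname{diag}(1/n,2/n,\ldots,1),\qquad X_1=U^TX_2U.
\]
The nonzero eigenvalues of $P_1(i/n)+P_2(j/n)$ are those of the Gram matrix
\[
\begin{pmatrix}I&U_{ij}\\U_{ij}^T&I\end{pmatrix}.
\]
Those greater than $1$ are the numbers $1+\sigma$, where $\sigma$ runs over the nonzero singular values of $U_{ij}$. Since $N_X=2I-P_1-P_2$, its eigenvalues in $[0,\theta]$ correspond to the singular values $\sigma\geq c$. Hence $H_X^\theta(u,v)=r(\lfloor nu\rfloor,\lfloor nv\rfloor)/n$, which differs from $Q(u,v)$ by at most $3/n$. Together with Proposition \ref{prop:sklar}, this proves (2).\qed

\section{Proof of Theorem \ref{thm:three}}\label{sec:three}

\subsection{Supermodularity}
Let $A\subseteq A'$, $B\subseteq B'$ and $C$ be subspaces. The spaces $A'\cap B\cap C$ and $A\cap B'\cap C$ lie in $A'\cap B'\cap C$ and intersect in $A\cap B\cap C$. The dimension formula shows that $H_X^0$ is supermodular, and this property passes to limits. Since commuting tuples give all copulas, (1) follows.

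\subsection{Negative mass as linear relations}
We prove (2) by extending Example \ref{ex:lines}: positive mass supplies generators, and negative mass supplies relations. The idea comes from Klyachko's correspondence between filtrations and equivariant sheaves \cite{Kly}, but the argument needs only linear algebra.

Identify the uniform grid of mesh $1/n$ with $\{0,\ldots,n\}^d$. The grounded $(d-1)$-increasing arrays on it with top value $1$ form a rational polyhedron, in which the rational points are dense. After clearing denominators, Proposition \ref{prop:grid}(1) reduces (2) to the following statement. For each nonzero, integer-valued, grounded, $(d-1)$-increasing array $q$, there are chains of subspaces $0=V_i(0)\subseteq\cdots\subseteq V_i(n)=V$ such that
\begin{equation}\label{eq:goal}
\dim\bigcap_{i=1}^dV_i(x_i)=q(x)\qquad\text{for all }x.
\end{equation}

For $y\in[n]^d$, let $\mu(y)$ be the $q$-volume of the cell with top vertex $y$. Then $q(x)=\sum_{y\le x}\mu(y)$. Let $\Lambda^\pm$ be the multiset containing $\max\{\pm\mu(y),0\}$ copies of each $y$.

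The initial partial sums of $\mu$ along a line in direction $l$ are mixed differences of $q$ in the other $d-1$ variables, so they are nonnegative. Moving along the line, we can match each negative unit with an unused earlier positive unit. For $l=1,2,3$ this gives an injection
\[
\varphi_l:\Lambda^-\to\Lambda^+
\]
that lowers the $l$-th coordinate and preserves the others.

Call a matrix $A:\CC^{\Lambda^-}\to\CC^{\Lambda^+}$ \emph{admissible} if $A_{yz}=0$ unless $y\le z$. If $\Omega\subseteq[n]^d$ is upward closed, then $(A\xi)|_\Omega=A_\Omega(\xi|_\Omega)$, where $A_\Omega$ is the submatrix with rows and columns located in $\Omega$. Consider the sets
\[
\Omega=\{y:\ y_i>s,\ y_j>t\},\qquad i,j\in[d],\quad0\le s,t\le n,
\]
where $i=j$ is allowed. For each of them choose $l\in\{1,2,3\}\setminus\{i,j\}$. Then $\varphi_l$ preserves $\Omega$, so its $0$--$1$ matrix is an admissible matrix with $A_\Omega$ injective. Injectivity is a Zariski open condition on the linear space of admissible matrices. Hence one admissible $A$ works for all these sets at once:
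\begin{equation}\label{eq:inj}
A\xi\text{ vanishes on }\Omega\quad\Longleftrightarrow\quad\xi\text{ vanishes on }\Omega.
\end{equation}
Taking $s=t=0$ shows that $A$ is injective.

Put $V=\CC^{\Lambda^+}/\operatorname{im}A$. Let $V_i(s)$ consist of the classes of vectors supported in $\{y_i\le s\}$. Fix $x$, and write $\Omega_i=\{y_i>x_i\}$ and $D=\{y\le x\}$.

A class in $\bigcap_iV_i(x_i)$ has, for each $i$, a representative $\eta_i=\eta_1+A\xi_i$ that vanishes on $\Omega_i$. By \eqref{eq:inj}, $\xi_i$ and $\xi_j$ agree on $\Omega_i\cap\Omega_j$. So there is one vector $\xi$ that agrees with $\xi_i$ on $\Omega_i$ for every $i$. The representative
\[
\eta_1+A\xi=\eta_i+A(\xi-\xi_i)
\]
then vanishes on every $\Omega_i$. Thus $\bigcap_iV_i(x_i)$ is the image of the space of vectors supported in $D$. By \eqref{eq:inj} again, $A\xi$ is supported in $D$ if and only if $\xi$ is. The dimension of the image is therefore $|\Lambda^+\cap D|-|\Lambda^-\cap D|=q(x)$. This proves \eqref{eq:goal} and hence (2).

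\subsection{Suprema}
A supremum of quasi-copulas is a quasi-copula. Conversely, let $Q\in\cQ_d$ and $u\in[0,1]^d$. Consider the lower bound of \cite{RU},
\[
B_u(x)=\max\Big\{W_d(x),\ Q(u)-\sum_i(u_i-x_i)_+\Big\}.
\]
It is monotone and Lipschitz and satisfies $W_d\le B_u\le Q$, so it is a quasi-copula. Also $B_u(u)=Q(u)$. It remains to show that $B_u\in\cN_d^0$.

Take a grid containing $u$ and a subspace $K\subseteq\CC^n$ of dimension $\lfloor nQ(u)\rfloor$. We choose chains with $\dim V_i(t)=\lfloor nt\rfloor$. First choose their parts with $t\geq u_i$ in general position subject to containing $K$. This is possible because $Q(u)\le u_i$. Counting dimensions in $\CC^n/K$ gives, for grid points $y\geq u$,
\[
\dim\bigcap_iV_i(y_i)=n\max\Big\{Q(u),\ \sum_iy_i-d+1\Big\}+O(d).
\]
Next choose the parts with $t<u_i$ generically inside $V_i(u_i)$, one chain after another. For a grid point $x$ put $y_i=\max\{x_i,u_i\}$. Replacing $y_i$ by $x_i$ lowers the dimension of the intersection by $\lfloor ny_i\rfloor-\lfloor nx_i\rfloor$, unless it reaches zero first. Hence $\dim\bigcap_iV_i(x_i)=nB_u(x)+O(d)$. Letting $n\to\infty$ and applying Proposition \ref{prop:grid}(1) proves (3).\qed

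\section{Proof of Theorem \ref{thm:four}}\label{sec:four}

It suffices to treat $d=4$. For larger $d$ we multiply by $x_5\cdots x_d$. This adds the trivial grids $\{0,1\}$ and affects neither supermodularity nor representability.

\subsection{The construction}
Loops do not affect almost multilinearity, so we assume that the matroid is nonempty and has no loops. Let $\rho$ be its rank function and $R\geq1$ its rank. Write all nonempty subsets of the ground set one after another, obtaining a word $w(1),\ldots,w(T)$. Choose a second linear order $\prec$ on $[T]$ in which each fibre $w^{-1}(e)$ is an interval.

For $0\le a\le T$, let $S_1(a)$ and $S_2(a)$ be the first and the last $a$ elements of $[T]$ in the usual order. Define $S_3(a)$ and $S_4(a)$ in the same way using $\prec$, and put $S_3(\infty)=S_4(\infty)=[T]$. Let $n=T+R$. We label the points of
\[
G_1=G_2=\Big\{0,\frac Rn,\frac{R+1}n,\ldots,1\Big\},\qquad
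G_3=G_4=\Big\{0,\frac1n,\ldots,\frac Tn,1\Big\}
\]
by $-\infty,0,1,\ldots,T$ and by $0,1,\ldots,T,\infty$, respectively. Put $q(a)=0$ if $a_1$ or $a_2$ is $-\infty$. Otherwise let $S=S(a)=\bigcap_iS_i(a_i)$ and
\begin{equation}\label{eq:array}
n\,q(a)=\begin{cases}
|S|+R,&\text{if }a_3=a_4=\infty,\\
|S|,&\text{if exactly one of }a_3,a_4\text{ is }\infty,\\
|S|-\rho(w(S)),&\text{if }a_3,a_4\le T.
\end{cases}
\end{equation}
This array is grounded and has uniform margins. We check supermodularity on each elementary two-dimensional face.
\begin{itemize}
\item When $a_1$ moves from $-\infty$ to $0$, the increment of $nq$ is $R$ if $a_2\geq0$ and $a_3=a_4=\infty$, and is $0$ otherwise. This is nondecreasing in the other variables. The same holds for $a_2$.
\item When $a_3$ moves from $T$ to $\infty$, the increment is $0$ if $a_1$ or $a_2$ is $-\infty$. Otherwise it is $\rho(w(S))$ for $a_4\le T$ and $R$ for $a_4=\infty$. This is again nondecreasing, and the same holds for $a_4$.
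\item On each remaining face, $q$ is a fixed nondecreasing supermodular function of $S(a)$. It is supermodular there because $S(a\wedge a')=S(a)\cap S(a')$ and $S(a\vee a')\supseteq S(a)\cup S(a')$.
\end{itemize}
The multilinear interpolant $Q$ is therefore supermodular and grounded, with uniform margins. Its increments in one variable lie between $0$ and those of the margin, so $Q\in\cQ_{4,2}$. By Proposition \ref{prop:grid}, $Q\in\cN_4^0$ if and only if $q$ is representable.

\subsection{From the matroid to four chains}
Take subspaces $Z_e$ as in \eqref{eq:aml} and let $Z$ be their sum. Let $E_t$ be a copy of $Z_{w(t)}$, and put $E_S=\bigoplus_{t\in S}E_t$. Let $f:E_{[T]}\to Z$ be the summation map. In $V=E_{[T]}\oplus Z$ define
\[
V_i(a)=E_{S_i(a)}\oplus Z\quad(i=1,2),\qquad V_3(a)=E_{S_3(a)},\qquad
V_4(a)=\operatorname{graph}\big(f|_{E_{S_4(a)}}\big),
\]
with $V_i(-\infty)=0$ and $V_i(\infty)=V$. In the three cases of \eqref{eq:array}, the intersection $\bigcap_iV_i(a_i)$ is isomorphic to $E_S\oplus Z$, to $E_S$ and to $\ker f|_{E_S}$, respectively. Its dimension divided by $\dim V$ tends to $q(a)$ as $\varepsilon\to0$. So $q$ is representable.

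\subsection{From four chains to the matroid}
Suppose that the arrays of chains in spaces $V^{(k)}$ converge to $q$. For a sequence $A=(A^{(k)})$ of subspaces put
\[
\delta(A)=\lim\frac{n\dim A^{(k)}}{\dim V^{(k)}},
\]
where the limit is along a fixed nonprincipal ultrafilter. Identify $A$ and $B$ when $\delta(A+B)=\delta(A\cap B)$. Sums and intersections respect this identification, so the classes form a modular lattice. On it, $\delta$ is strictly increasing and satisfies $\delta(A+B)+\delta(A\cap B)=\delta(A)+\delta(B)$. In this lattice we have $\delta(\bigcap_iV_i(a_i))=nq(a)$ exactly. Define
\begin{gather*}
Z=V_1(0)\cap V_2(0),\qquad E=V_3(T),\qquad\Gamma=V_4(T),\\
L_t=V_1(t)\cap V_2(T-t+1),\qquad E_t=L_t\cap E,\qquad\Gamma_t=L_t\cap\Gamma,
\end{gather*}
and put $E_S=\sum_{t\in S}E_t$ and $\Gamma_S=\sum_{t\in S}\Gamma_t$.

\smallskip\noindent\textbf{Claim.} If $0\le a_i\le T$ for all $i$, then $\bigcap_iV_i(a_i)=\Gamma\cap E_{S(a)}$.

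\smallskip\noindent\textit{Proof of the Claim.}
By \eqref{eq:array}, we have $Z\cap E=Z\cap\Gamma=0$, $\delta(Z)=R$, $\delta(L_t)=R+1$ and $\delta(E_t)=\delta(\Gamma_t)=1$. Hence $Z+E_t=L_t=Z+\Gamma_t$, and so $Z+E_S=Z+\Gamma_S$ for all $S$. The modular law gives $E\cap(Z+E_S)=E_S$ and $\Gamma\cap(Z+\Gamma_S)=\Gamma_S$. Consequently
\begin{equation}\label{eq:swap}
E\cap\Gamma_S=\Gamma\cap E_S.
\end{equation}

The sum $E_1+\cdots+E_{t-1}$ lies in $V_1(t-1)$, while $E_t\cap V_1(t-1)=0$ by \eqref{eq:array}. Therefore $\delta(E_S)=|S|$ and $E_S\cap E_{S'}=E_{S\cap S'}$. In the same way $\delta(\Gamma_S)=|S|$. If $t\in S_3(a_3)$, then $\delta(L_t\cap V_3(a_3))=1$, so $E_t\subseteq V_3(a_3)$. Comparing values of $\delta$ gives the first of the identities
\[
V_3(a_3)=E_{S_3(a_3)},\qquad V_4(a_4)=\Gamma_{S_4(a_4)},\qquad
V_1(a_1)\cap V_2(a_2)\cap E=E_{S_1(a_1)\cap S_2(a_2)}.
\]
The second follows in the same way. In the third, the right side is contained in the left by the definition of $E_t$, and the values of $\delta$ agree. Intersecting the three identities and using \eqref{eq:swap} proves the Claim.\hfill$\blacksquare$

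\smallskip
Every interval $S$ of either order has the form $S(a)$. For such $S$, the Claim and \eqref{eq:array} give
\begin{equation}\label{eq:rank}
\delta(\Gamma+E_S)-\delta(\Gamma)=|S|-\delta(\Gamma\cap E_S)=\rho(w(S)).
\end{equation}
Apply this to the fibre $w^{-1}(e)$ and to each singleton $\{t\}$ in it. Both give the value $1$, so $\Gamma+E_t$ depends only on $e=w(t)$. Denote it by $U_e$. Every nonempty subset $Y$ of the ground set is the image of an interval of the usual order. By \eqref{eq:rank},
\[
\delta\Big(\sum_{e\in Y}U_e\Big)-\delta(\Gamma)=\rho(Y).
\]
Choose representatives with $U_e^{(k)}\supseteq\Gamma^{(k)}$. Given $\varepsilon>0$, for a suitable $k$ the $n$-fold direct sums of the spaces $U_e^{(k)}/\Gamma^{(k)}$ satisfy \eqref{eq:aml} with $\kappa=\dim V^{(k)}$. So the matroid is almost multilinear.

This proves the equivalence, and undecidability follows from \cite{KY}. The V\'amos matroid violates Ingleton's linear inequality for subspaces \cite{Ing}, so it is not almost multilinear. It yields an explicit element of $\cQ_{4,2}\setminus\cN_4^0$.\qed

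\section{Concluding remarks and future research}

Bivariate quasi-copulas are related to pairs of Hermitian matrices as bivariate copulas are to samples. For tolerance zero, the same is true of supermodular trivariate quasi-copulas and triples of matrices. The intermediate classes mentioned in \cite{OVZ} also acquire a meaning: for $d\geq3$, being $2$-increasing is necessary for a representation with tolerance zero, and being $(d-1)$-increasing is sufficient.

For $d\geq3$ we have represented a general quasi-copula only as a supremum, and we have not determined $\cN_d^\theta$ for $\theta>0$. Theorem \ref{thm:two}(2) does not extend verbatim, since $W_3\notin\cN_3^\theta$ for $\theta>\frac12$. To see this, suppose $H_X^\theta\to W_3$, and put $S_i=I-2P_i(\frac12)$ and $D_{ij}=(S_i+S_j)/2$. Each $D_{ij}$ is a difference of two projections and has trace $o(n)$, so its spectrum is symmetric apart from $o(n)$ eigenvalues. Since $W_2(\frac12,\frac12)=0$, all but $o(n)$ of its eigenvalues have modulus below $1-\theta$. But $\sum_{i<j}D_{ij}^2=\frac14\big(3I+(S_1+S_2+S_3)^2\big)\geq\frac34I$, and taking traces gives $\theta\le\frac12$.

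Two questions remain. Is the union of the classes $\cN_3^\theta$ over all $\theta$ dense in $\cQ_3$? And what is the least $k$ with $\cQ_{d,k}\subseteq\cN_d^0$? By Theorems \ref{thm:three} and \ref{thm:four}, it equals $d-1$ for $d=3,4$, and lies between $3$ and $d-1$ for larger $d$.

\end{document}
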